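\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Opt}{\mathsf{OptimizeToVertex}}
\newcommand{\Sep}{\mathsf{Separate}}

\title{Learning Local Stackelberg Equilibria\\ without Searching for Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal plays a repeated game against a mean-based learner whose utilities she does not know. \citet{ADY} bound the number of rounds she needs to find an $(\eps,\delta)$-approximate local Stackelberg equilibrium by a polynomial times $\exp(1/(\eps\delta))$. We give a short, self-contained proof of this bound, using a simpler algorithm. No search for neighboring best-response polytopes is needed: linear optimization ends at a vertex, and the constraints that define the vertex already determine all the neighbors. Our proof covers every radius $\delta$ to which the original proof applies, uses fewer assumptions, and lowers the exponent to $\widetilde O((\eps\delta)^{-2/3})$. Both proofs need $\delta$ to be small. This condition is missing from the original statement, and we show that the statement is false without it.
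\end{abstract}

\section{Introduction}

A player who runs a learning algorithm reveals its preferences through the way it adapts. Suppose that a \emph{principal} faces such an \emph{agent} in a repeated game, and knows only that the agent is \emph{mean-based}: it approximately best responds to the average of her past strategies. How good a commitment can she learn, and how many rounds does this take?

Learning the optimal commitment, the Stackelberg strategy, can take exponentially many rounds \citep{BSV}. \citet{ADY} therefore ask for a \emph{local} Stackelberg strategy, which no deviation of size $\delta$ improves by more than $\eps\delta$. They consider $m\times n$ games with two nondegeneracy parameters $R_{\min}$ and $\sigma$, recalled in Section~\ref{sec:assumptions}. Their main theorem (their Theorem~3.1) says that such a strategy can be found, with high probability, in
\begin{equation}\label{eq:ADY}
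\mathrm{poly}\Big(m,\,n,\,\frac1{R_{\min}},\,\log\frac1\sigma\Big)\cdot\exp\Big(\frac1{\eps\delta}\Big)
\end{equation}
rounds. The hardest part of their proof is a subroutine that finds all best-response polytopes near a point. It samples Gaussian vectors in a chain of shrinking subspaces, fits hyperplanes to the samples, and tracks the errors along the chain.

\subsection{Our contribution}

We prove \eqref{eq:ADY} with an algorithm that has no such subroutine (Theorem~\ref{thm:main}). The whole proof is in Section~\ref{sec:algorithm}, and it uses only elementary linear algebra and probability. The assumption involving $R_{\min}$ is not needed.

\paragraph{The range of $\delta$.}
The theorem of \citet{ADY} is printed without a condition on $\delta$, but its proof has one. Their search subroutine is called with radius $\delta$, and its guarantee holds for radii below an accuracy parameter $\alpha=o(\sigma^2/m^4)$ (their Theorem~3.3 and Remark~3.4). Its running time is bounded for $\alpha=O(\gamma\sigma^2/(n^2m^7\log m))$, where $\gamma\le1$ (their appendix lemma ``Number of rounds spent searching for polytopes''). Thus
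\[
\text{their proof requires }\ \delta=O\Big(\frac{\sigma^2}{n^2m^7\log m}\Big),
\qquad\text{while ours requires only }\ \delta\le\frac{\sigma}{n^2m^2}.
\]
In both ranges, \eqref{eq:ADY} is exponential in the size of the game, and our proof makes use of this. Some condition on $\delta$ is unavoidable. For constant $\delta$, and even for $\delta=2^{-m/3}$, no algorithm achieves \eqref{eq:ADY} (Theorem~\ref{thm:lower}).

\paragraph{Technical Contributions.}
Three observations shorten the proof.
\begin{itemize}[leftmargin=1.2em]
\item \textbf{A vertex determines its neighbors.} We optimize over a polytope by cutting planes, and stop next to a vertex at which $m-1$ known constraints are tight. By nondegeneracy, no further constraint can be nearly tight there. So every nearby polytope lies across a known hyperplane, and one linear system gives a point inside it.
\item \textbf{Counting rounds measures the boundary.} While the principal repeats a strategy from the interior of a polytope, her average moves along a line into that polytope. The number of rounds in which the agent gives a different response locates the crossing. This replaces both binary search and the simulation of a best-response oracle by majority vote.
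\item \textbf{No potential function is needed.} The algorithm makes at most $2mn^2$ measurements, and each multiplies the elapsed time by at most a fixed factor. We never track the principal's utility along the way.
\end{itemize}

\subsection{Related Work}

The closest work is \citet{ADY}, from which we take the model, the assumptions, and the plan of optimizing in one polytope and passing to its neighbors. They also observe that their singular value assumption allows at most $m-1$ nearly tight constraints at a point. We know of no other proof of their theorem.

Learning a commitment from best-response queries goes back to \citet{LCM}. \citet{BHP} optimize region by region in security games. \citet{PSTZ} and \citet{BBCMG} refine outer approximations of the regions by testing all their vertices. The latter test a vertex after moving it slightly toward a known interior point, as we do. We test only the optimal vertex, which is the cutting-plane method of \citet{Kelley}. Our cuts come from finite differences of a convex height function at a random point. This idea is due to \citet{LSV}; for a polytope its analysis takes a few lines, which we include.

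\citet{BSV} simulate queries against a learner with a blow-up exponential in the number of queries, and we count rounds in the same way. For other work on steering and strategizing against learners, see \citet{ZMM} and \citet{SV}.

\section{Model}

The principal has $m\ge2$ actions and the agent has $n\ge2$ actions. We write $a,b,c$ for actions of the agent, $\Delta\subset\mathbb R^m$ for the simplex of the principal's mixed strategies, $e_1,\dots,e_m$ for the coordinate vectors, and $\one$ for their sum. Inequalities between vectors are coordinatewise. The utilities $U_1(x,a)$ of the principal and $U_2(x,a)=u_a\cdot x$ of the agent are linear in $x$, with coefficients in $[0,1]$. The principal knows $U_1$ but not $U_2$.

\paragraph{Repeated Games.}
In round $t$ the principal plays $x^{(t)}\in\Delta$ and sees the agent's action. (If she sees a mixed strategy instead, she samples an action from it.) Her average strategy is $\bar x^{(t)}=\frac1t\sum_{s\le t}x^{(s)}$.

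\subsection{Principal's Benchmark}

Let $V(x)$ be the maximum of $U_1(x,a)$ over the agent's best responses $a$ to $x$.

\begin{definition}[\citealp{ADY}]
A strategy $x\in\Delta$ is an \emph{$(\eps,\delta)$-approximate local Stackelberg strategy}, or $(\eps,\delta)$-LSE, if $V(x')\le V(x)+\eps\delta$ for all $x'\in\Delta$ with $\|x'-x\|_1\le\delta$.
\end{definition}

\subsection{Agent's algorithm}

\begin{definition}[\citealp{BMSW}]
The agent is \emph{mean-based} with rate $\mu_t\to0$ if, given any history before round $t$, each action $a$ with $U_2(\bar x^{(t-1)},a)<\max_bU_2(\bar x^{(t-1)},b)-\mu_t$ is played with probability at most $\mu_t$.
\end{definition}

The principal knows an upper bound on the rate. We call the rate \emph{polynomial} if $\mu_t\le(mn)^Ct^{-1/C}$ for a constant $C$. Fictitious play is the case $\mu_t=0$. Polynomial decay is also assumed in the original proof of \eqref{eq:ADY}, to bound the burn-in period.

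\subsection{Geometry of Best Responses}

Put $h_{ab}=u_a-u_b$. The strategies to which $a$ is a best response form the polytope
\[
P_a=\{x\in\Delta:\ h_{ab}\cdot x\ge0\text{ for all }b\ne a\}.
\]
The normalized vectors $g_{ab}=h_{ab}/\|h_{ab}\|_\infty$, for $b\neq a$, are the \emph{walls} of $P_a$. The walls together with $e_1,\dots,e_m$ are the \emph{constraints} of $P_a$.

\subsection{Our Assumptions}\label{sec:assumptions}

The theorem of \citet{ADY} makes the following two assumptions. Our upper bound uses only the first.

\begin{assumption}[Singular values]\label{as:sigma}
For every $a$, any $m$ of the vectors $h_{ab}$ $(b\ne a)$, $e_1,\dots,e_m$, $\one$ are the rows of a matrix whose least singular value is at least $\sigma>0$.
\end{assumption}

\begin{assumption}[Distance from the boundary]\label{as:R}
Every $P_a$ contains a point $x\ge R_{\min}\one$.
\end{assumption}

Applying the matrix with rows $h_{ab},e_2,\dots,e_m$ to $e_1$ shows that the $n$ numbers $u_a\cdot e_1\in[0,1]$ are at least $\sigma$ apart. Hence, for $a\ne b$,
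\begin{equation}\label{eq:basic}
\sigma\le|h_{ab}\cdot e_1|\le\|h_{ab}\|_\infty\le1,
\qquad\text{and}\qquad \sigma\le\frac1{n-1}\le\frac2n .
\end{equation}
In particular, passing from $h_{ab}$ to $g_{ab}$ scales a row up. So Assumption~\ref{as:sigma} also holds with $g_{ab}$ in place of $h_{ab}$.

\section{Algorithm}\label{sec:algorithm}

Let $0<\eps\le1$ and $0<\delta\le\sigma/(2\sqrt m)$. (Larger $\eps$ is easy; see Remark~\ref{rem:large}.) Fix an integer $N\ge(mn)^3/(\eps\delta)$ and put $\lambda=1/N$. All tolerances below are powers of $\lambda$, and we freely use the inequalities
\[
\lambda\le\frac{\eps\delta}{64},\qquad \lambda\le\frac{\sigma}{64m},\qquad \lambda\le\frac1{2mn^3}.
\]
Let $t_0\ge1$ be an integer such that $\mu_t\le\lambda^{20}$ for all $t>t_0$.

Call $p\in\Delta$ an \emph{anchor} of $a$ if $h_{ab}\cdot p\ge\lambda^3$ for all $b\ne a$. By \eqref{eq:basic}, the pure strategy $e_1$ is an anchor of its best response. Algorithm~\ref{alg:main} starts there and uses two subroutines, each of which takes an action $a$ and an anchor $p$ of $a$.

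\textbf{(1) Optimizing to a vertex (Section~\ref{sec:opt}).} $\Opt(a,p)$ returns a nearly optimal point $x_a$ of $P_a$, together with an anchor for every other polytope within distance $\delta$ of $x_a$. It learns about the agent only by calling $\Sep$.

\textbf{(2) Separating a point from a polytope (Section~\ref{sec:sep}).} For $z\in\Delta$, a call $\Sep(a,p,z)$ \emph{succeeds} if it returns one of the following:
\begin{itemize}[leftmargin=1.2em]
\item a \emph{point} $x\in P_a$ with $\|x-z\|_1\le4\lambda$;
\item a \emph{cut} $\hat g$ with $g\le\hat g\le g+\lambda^5\one$, for some wall $g$ of $P_a$ with $g\cdot z<-\lambda^5$.
\end{itemize}
After the burn-in period, all play consists of \emph{measurements} (Lemma~\ref{lem:measure}). Identifying the action of an anchor takes one measurement, and a call to $\Sep$ takes $m+1$.

\begin{algorithm}[ht]
\caption{Local Stackelberg strategy}\label{alg:main}
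Play arbitrarily for $t_0$ rounds. Start a list containing only $e_1$.\;
\While{the list is not empty}{
Remove an anchor $p$ from the list and identify its action $a$.\;
\If{$a$ has not been optimized yet}{
Run $\Opt(a,p)$, record $x_a$, and add the returned anchors to the list.\;}
}
\KwRet{the recorded point $x_a$ with the largest $U_1(x_a,a)$.}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose that Assumption~\ref{as:sigma} holds, the agent is mean-based, and $0<\eps\le1$.
\begin{enumerate}[label=(\alph*)]
\item If $\delta\le\sigma/(2\sqrt m)$, then with probability at least $1-1/N$, Algorithm~\ref{alg:main} returns an $(\eps,\delta)$-LSE within $t_0N^{36mn^2}$ rounds. It solves at most $n^2$ linear programs and $mn$ linear systems.
\item If $\delta\le\sigma/(mn)^2$ and the rate is polynomial, then for $N=\lceil(mn)^3/(\eps\delta)\rceil$ and a suitable $t_0$, the number of rounds is
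\[
\exp\Big(O\Big((\eps\delta)^{-2/3}\log\frac1{\eps\delta}\Big)\Big)=O\Big(\exp\frac1{\eps\delta}\Big).
\]
In particular, the bound \eqref{eq:ADY} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Proposition~\ref{prop:opt} and Lemmas~\ref{lem:measure} and~\ref{lem:sep}, proved below. Until an identification or a call to $\Sep$ fails, every point in the list is an anchor. Each action is optimized at most once. So up to the first failure there are at most $1+n(m-1)\le mn$ identifications and at most $n^2$ calls to $\Sep$. The probability of a failure is therefore at most
\[
mn\lambda^2+n^2(mn+1)\lambda^2\le2mn^3\lambda^2\le\lambda .
\]
Suppose that there is none. Then there are at most $mn+(m+1)n^2\le2mn^2$ measurements, and each multiplies the elapsed time by at most $N^{18}$. This bounds the number of rounds. There is one linear program per call to $\Sep$ and one linear system per new anchor.

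Let $x_a$ be the output, and let $x'\in P_b$ satisfy $\|x'-x_a\|_1\le\delta$. Either $b=a$ or an anchor of $b$ was added to the list, so $b$ was optimized. Hence
\[
U_1(x',b)\le U_1(x_b,b)+\eps\delta\le U_1(x_a,a)+\eps\delta\le V(x_a)+\eps\delta .
\]
This proves (a). For (b), put $\eta=\eps\delta$. By \eqref{eq:basic}, $1/\eta\ge(mn)^2/\sigma\ge m^2n^3/2$. So $mn^2\le(2/\eta)^{2/3}$ and $N=\eta^{-O(1)}$. A polynomial rate allows $t_0=N^{O(1)}$, and (b) follows from (a).
\end{proof}

\begin{remark}[Large $\eps$]\label{rem:large}
If $\eps>1$ and $\delta\le\sigma/(mn)^2$, then a uniformly random $x\in\Delta$ is an $(\eps,\delta)$-LSE with probability at least $1-\sigma/(2m)$, with no play at all. Indeed, it suffices that the $\delta$-ball around $x$ in $\Delta$ meets no hyperplane $h_{ab}^\perp$, since $V$ is then $1$-Lipschitz on the ball. Let the largest and smallest entries of $h_{ab}$ be in positions $i\neq j$ and differ by $r$; here $r>0$ by Assumption~\ref{as:sigma}. The ball meets $h_{ab}^\perp$ only if $|h_{ab}\cdot x|\le r\delta/2$. Given the other coordinates, $h_{ab}\cdot x$ is uniform on an interval of length $r(x_i+x_j)$. So this event has probability at most $\delta\,\mathbb E[1/(x_i+x_j)]=(m-1)\delta$. Now sum over the $\binom n2$ pairs.
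\end{remark}

\subsection{Analysis of $\Opt$}\label{sec:opt}

The subroutine starts with $Q=\Delta$ and has two steps.
\begin{enumerate}[leftmargin=1.6em]
\item Find a vertex $z$ of $Q$ that maximizes $U_1(\cdot,a)$, and call $\Sep(a,p,z)$. If it returns a cut $\hat g$, add the inequality $\hat g\cdot x\ge0$ to $Q$ and repeat. If it returns a point, call this point $x_a$ and go to Step~2.
\item The polytope $Q$ is defined within $\{\one\cdot x=1\}$ by the cuts and the inequalities $e_i\cdot x\ge0$. Since $z$ is a vertex, we can choose $m-1$ of these inequalities that are tight at $z$. Let $\hat g_1,\dots,\hat g_{m-1}$ be their vectors. For each $j$ such that $\hat g_j$ is a cut, solve
\begin{equation}\label{eq:anchor}
\one\cdot p_j=1,\qquad \hat g_j\cdot p_j=-\lambda^2,\qquad \hat g_i\cdot p_j=\lambda^2\quad(i\ne j).
\end{equation}
Return $x_a$ and these points $p_j$.
\end{enumerate}

\begin{proposition}[Correctness of $\Opt$]\label{prop:opt}
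Suppose that all calls to $\Sep$ succeed. Then:
\begin{enumerate}[label=(\roman*)]
\item there are at most $n$ calls, $x_a\in P_a$, and $U_1(x_a,a)\ge\max_{x\in P_a}U_1(x,a)-\eps\delta$;
\item every $p_j$ is an anchor, and every $b\ne a$ such that $P_b$ is within $\ell_1$-distance $\delta$ of $x_a$ has an anchor among the $p_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Each cut satisfies $\hat g\ge g$, so $Q$ always contains $P_a$. Once a wall $g$ has produced a cut, every later $z$ satisfies $g\cdot z\ge\hat g\cdot z-\lambda^5\ge-\lambda^5$. So each of the $n-1$ walls produces at most one cut. The last $z$ is optimal over $Q\supseteq P_a$, and $\|x_a-z\|_1\le4\lambda\le\eps\delta$. This proves (i).

(ii) Let $g_i$ be the wall that produced $\hat g_i$, or $\hat g_i$ itself if it is a coordinate vector. These are $m-1$ distinct constraints of $P_a$, and $|g_i\cdot z|\le\lambda^5$.

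\emph{No other constraint is near $z$.} Let $g$ be any other constraint of $P_a$. Apply the matrix with rows $g_1,\dots,g_{m-1},g$ to $z$. By Assumption~\ref{as:sigma},
\[
|g\cdot z|+m\lambda^5\ \ge\ \sigma\|z\|_2\ \ge\ \sigma/\sqrt m\ \ge\ 2\delta ,
\]
so $|g\cdot z|>3\delta/2$. Since $\|g\|_\infty=1$, the form $g$ does not vanish on the $\ell_1$-ball of radius $3\delta/2$ around $z$. This ball contains $x_a\in P_a$, which determines the sign:
\begin{equation}\label{eq:far}
g\cdot x>0\qquad\text{for all $x\in\mathbb R^m$ with }\|x-z\|_1\le3\delta/2 .
\end{equation}
Now let $b\ne a$, and let $x'\in P_b$ satisfy $\|x'-x_a\|_1\le\delta$. Then $x'$ lies in the ball and $g_{ab}\cdot x'\le0$. So $g_{ab}$ is one of the $g_j$.

\emph{If $g_j=g_{ab}$, then $p_j$ is an anchor of $b$.} The matrix of the system \eqref{eq:anchor} is entrywise within $\lambda^5$ of the matrix with rows $\one,g_1,\dots,g_{m-1}$. So its least singular value is at least $\sigma-m\lambda^5\ge\sigma/2$, and $p_j$ exists. This matrix maps $p_j-z$ to a vector with entries in $[-\lambda^2,\lambda^2]$. Hence $\|p_j-z\|_1\le2m\lambda^2/\sigma\le\lambda$, and \eqref{eq:far} applies to $p_j$.

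By \eqref{eq:anchor} and \eqref{eq:far}, all coordinates of $p_j$ are positive, so $p_j\in\Delta$. It follows that $g_{ab}\cdot p_j\le-\lambda^2$, and that $g_i\cdot p_j\ge\lambda^2-\lambda^5>0$ for $i\ne j$. Together with \eqref{eq:far}, this shows that $h_{ac}\cdot p_j\ge0$ for all $c\ne b$. For all such $c$,
\[
h_{bc}\cdot p_j=h_{ac}\cdot p_j-h_{ab}\cdot p_j\ \ge\ \|h_{ab}\|_\infty\lambda^2\ \ge\ \sigma\lambda^2\ \ge\ \lambda^3 .\qedhere
\]
\end{proof}

\subsection{Analysis of $\Sep$}\label{sec:sep}

Fix an anchor $p$ of $a$, and define
\[
\ell_a=0,\qquad \ell_b=-\frac{h_{ab}}{h_{ab}\cdot p}\quad(b\ne a),\qquad D(y)=\max_b\ \ell_b\cdot y .
\]
Thus $D(y)$ is the least amount of $p$ that must be added to $y$ to make $a$ a best response. On $\Delta$ we have $0\le D\le N^3$. The principal can measure $D$ by counting rounds.

\begin{lemma}[Measurements]\label{lem:measure}
Suppose that $t\ge t_0$ rounds have been played. The principal can do either of the following by round $N^{18}t$, with failure probability at most $\lambda^2$ given the past:
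\begin{enumerate}[label=(\roman*)]
\item given $p$, identify $a$;
\item given $p$, $a$, and a vector $y\ge\lambda^5\one$ with $\|y\|_1\le2$, find a number $\hat D(y)$ within $\lambda^{13}$ of $D(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a round \emph{regular} if the agent's action is within $\lambda^{20}$ of optimal against the average of the earlier rounds. Each round after $t_0$ is irregular with probability at most $n\lambda^{20}\le\lambda^{19}$.

(i) Play $p$ through round $N^4t+1$. Before this last round the average is $\lambda^4\bar x^{(t)}+(1-\lambda^4)p$, against which $a$ beats every other action by at least $\lambda^3-2\lambda^4>\lambda^{20}$. If the round is regular, the agent plays $a$.

(ii) Put $w=y/\|y\|_1$, $M=N^{14}t$ and $L=N^3M$. Since $Mw\ge t\one$, the vector $(Mw-t\bar x^{(t)})/(M-t)$ lies in $\Delta$. Play it through round $M$, so that the strategies played sum to exactly $Mw$. Then play $p$ for $L$ rounds, numbered $j=0,\dots,L-1$. Let $K$ be the number of these rounds in which the agent does not play $a$.

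Before round $j$, the cumulative utility of $a$ exceeds that of $b\ne a$ by
\[
h_{ab}\cdot(Mw+jp)=(h_{ab}\cdot p)\,(j-M\ell_b\cdot w),\qquad\text{where }h_{ab}\cdot p\ge\lambda^3 .
\]
In a regular round, the chosen action trails the best one in cumulative utility by at most $2L\lambda^{20}=2\lambda^{17}M$. So in a regular round, playing $a$ implies $j\ge MD(w)-2\lambda^{14}M$, and playing any other action implies $j\le MD(w)+2\lambda^{14}M$. Let $I$ be the number of irregular rounds among the $L$. Since $0\le MD(w)\le L$, we get
\[
|K-MD(w)|\le2\lambda^{14}M+1+I .
\]
We have $\mathbb E I\le\lambda^{19}L=\lambda^{16}M$. By Markov's inequality, $I\le\lambda^{14}M$ except with probability $\lambda^2$. Also $1\le\lambda^{14}M$. So $\hat D(y)=\|y\|_1K/M$ is within $8\lambda^{14}\le\lambda^{13}$ of $\|y\|_1D(w)=D(y)$. The measurement ends in round $M+L\le N^{18}t$.
\end{proof}

The subroutine $\Sep(a,p,z)$ estimates the gradient of $D$ at a random point near $z$.
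\begin{enumerate}[leftmargin=1.6em]
\item Draw $\omega$ uniformly from $[1,2]^m$ and put $y=z+\lambda p+\lambda^5\omega$.
\item With $m+1$ measurements, form the vector $\hat\ell$ with entries $\big(\hat D(y+\lambda^7e_i)-\hat D(y)\big)/\lambda^7$.
\item If $\|\hat\ell\|_\infty<\frac12$, return the point $x=y/\|y\|_1$. Otherwise return the cut $\hat g=\frac12\lambda^5\one-\hat\ell/\|\hat\ell\|_\infty$.
\end{enumerate}

\begin{lemma}[Correctness of $\Sep$]\label{lem:sep}
Given the past, a call to $\Sep$ fails with probability at most $(mn+1)\lambda^2$.
\end{lemma}

\begin{proof}
We have $y\ge\lambda^5\one$ and $\|y\|_1\le1+2\lambda$, so Lemma~\ref{lem:measure} applies to all $m+1$ measurements. On the line through $y$ parallel to $e_i$, the function $D$ is a maximum of $n$ affine functions. It has at most $n-1$ breakpoints there, and they do not depend on $\omega_i$. The coordinate $y_i$ is uniform on an interval of length $\lambda^5$. So the closed segment $[y,\,y+\lambda^7e_i]$ contains a breakpoint with probability at most $(n-1)\lambda^2$. Except with probability $m(n-1)\lambda^2+(m+1)\lambda^2=(mn+1)\lambda^2$, none of the $m$ segments contains a breakpoint and all measurements are accurate. Assume this.

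Choose $b$ with $D(y)=\ell_b\cdot y$. On each of the $m$ lines, $D-\ell_b$ is nonnegative, is affine in a neighborhood of the segment, and vanishes at $y$. So it vanishes on the whole segment. Therefore $\|\hat\ell-\ell_b\|_\infty\le2\lambda^6$.

If $b=a$, then $\ell_b=0$ and the point $x$ is returned. It lies in $P_a$ because $D(y)=0$. Moreover, $\|x-z\|_1\le\|x-y\|_1+\|y-z\|_1\le4\lambda$.

If $b\ne a$, then $\|\ell_b\|_\infty\ge|\ell_b\cdot p|=1$ and a cut is returned. The vector $-\hat\ell/\|\hat\ell\|_\infty$ is entrywise within $4\lambda^6\le\frac12\lambda^5$ of $-\ell_b/\|\ell_b\|_\infty=g_{ab}$. Hence $g_{ab}\le\hat g\le g_{ab}+\lambda^5\one$. Finally, $\ell_b\cdot y\ge0$ and $g_{ab}\cdot p\ge\lambda^3$ give
\[
0\ \ge\ g_{ab}\cdot y\ \ge\ g_{ab}\cdot z+\lambda^4-2m\lambda^5\ >\ g_{ab}\cdot z+\lambda^5 .\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

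\section{Lower bound}

This section shows that \eqref{eq:ADY} cannot hold for all $\delta$. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[A condition on $\delta$ is necessary]\label{thm:lower}
Let $m\ge4$, $0<\delta\le1$ and $0<\eps<1/8$. There is a family of games with $n=m+1$ and a common $U_1$ that satisfy Assumptions~\ref{as:sigma} and~\ref{as:R} with
\[
\log(1/\sigma)=O\big(m^2+m\log(1/\delta)\big),\qquad 1/R_{\min}=O(m^3/\delta),
\]
and have the following property. If an algorithm playing against fictitious play returns an $(\eps,\delta)$-LSE within $T$ rounds with probability at least $1/2$ in each of these games, then $\ln T=\Omega(\delta2^m/m)$.
\end{theorem}

Take $\eps=1/10$ and any $\delta\in[2^{-m/3},1]$. Then the logarithm of \eqref{eq:ADY} is $O(2^{m/3})$, whereas $\ln T=\Omega(2^{2m/3}/m)$. We do not determine the largest radius for which \eqref{eq:ADY} holds.

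The construction hides a valuable action at one of the $2^{m-1}$ corners of a small cube, and makes every LSE lie near that corner. In $T$ rounds the average strategy travels a distance of only $O(\log T)$, so it visits few corners. Hiding a small region is the idea behind the query lower bound of \citet{PSTZ}. The slow movement of the average is the idea behind the lower bounds of \citet{BSV} and \citet{ADY}. The proof is in Appendix~\ref{app:lower}.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The games.}
Put $k=m-1$, $s=1/\lceil4k/\delta\rceil$ and $\zeta=s/(16k)$. There is one game for each $S\subseteq[k]=\{1,\dots,k\}$. The agent's actions are $0,1,\dots,k$ and $*$. For $x\in\Delta$ define
\[
f_0(x)=0,\qquad f_i(x)=x_i-s\quad(i\in[k]),\qquad
f_*(x)=\frac1{2k}\Big(\frac s4-\sum_{i\in S}(s-x_i)-\sum_{i\in[k]\setminus S}x_i\Big).
\]
These affine functions take values in $[-1,1]$. Let $U_2(x,b)=(1+f_b(x)+\xi_b\cdot x)/3$, where the vectors $\xi_b\in[0,\zeta]^m$ are chosen below and do not depend on $S$. Let $U_1(x,*)=1$, and $U_1(x,b)=x_m/2$ for $b\ne*$. Write $P_*^S$ for the polytope of $*$ in game $S$, and put $v_S=e_m+s\sum_{i\in S}(e_i-e_m)$.

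\paragraph{Assumption~\ref{as:sigma}.}
Over all $S$, the assumption concerns $2^{O(m)}$ matrices. Each determinant is a polynomial in $\xi$ of degree at most $m$. It is not the zero polynomial: the rows $h_{ab}$ take arbitrary values as $\xi$ ranges over $\mathbb R^{mn}$, and the other rows are linearly independent. The product of these polynomials has degree $d=2^{O(m)}$, so it is nonzero at some point of the grid $\{0,\zeta/d,2\zeta/d,\dots,\zeta\}^{mn}$. Take this point as $\xi$. All matrix entries are then multiples of $1/q$, for the integer $q=3d/\zeta$. Each determinant has absolute value at least $q^{-m}$, and each singular value is at most $m$. So $\sigma=(qm)^{-m}$ works.

\paragraph{Assumption~\ref{as:R}.}
Each $f_b$ exceeds all the others by at least $2\zeta$ at some point. For $*$ take $v_S$. For $0$ take the point with $x_1=\dots=x_k=s/2$. For $i\in[k]$ take $2se_i+(1-2s)e_m$. After the terms $\xi_b\cdot x$ are added, the lead is still at least $\zeta$ at this point, and it is at least $-3$ everywhere. So the action remains a best response when the point is mixed with the uniform strategy, with weight $\zeta/4$ on the latter. Thus $R_{\min}=\zeta/(4m)$ works. We have also shown that $v_S\in P_*^S$.

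\paragraph{The sets $P_*^S$ are far apart.}
Let $x\in P_*^S$ and $E=\max_{0\le i\le k}f_i(x)\ge0$. Then $f_*(x)\ge E-\zeta$, and $|x_i-s|\le s-x_i+2E$ for $i\in[k]$. Hence
\[
\sum_{i\in[k]}|x_i-(v_S)_i|\ \le\ \frac s4-2kf_*(x)+2kE\ \le\ \frac s4+2k\zeta=\frac{3s}8 .
\]
Distinct points $v_S$ differ by $s$ in one of these coordinates. So distinct sets $P_*^S$ are at $\ell_1$-distance at least $s/4$.

\paragraph{Every LSE lies in $P_*^S$.}
If $x\notin P_*^S$, then $V(x)=x_m/2$. If $x_m\le1-\delta/4$, move mass $\delta/4$ to coordinate $m$. This is a deviation of size $\delta/2$, and it gains at least $\delta/8>\eps\delta$. Otherwise $\|x-v_S\|_1\le\delta/2+2ks\le\delta$, and deviating to $v_S$ gains at least $1/2>\eps\delta$.

\paragraph{Counting corners.}
Let the agent start with action $0$ and break ties in a fixed order. Fix the principal's random choices, and simulate $T$ rounds with the action $*$ deleted. This simulation does not depend on $S$. The averages $\bar x^{(1)},\dots,\bar x^{(T)}$ form a path of $\ell_1$-length at most $\sum_{t=2}^T2/t\le2\ln T$. So they meet at most $1+8(\ln T)/s$ of the sets $P_*^S$. For every other $S$, the real run agrees with the simulation, whose output lies in at most one further set. For uniformly random $S$, the success probability is therefore at most $2^{-k}\big(2+8(\ln T)/s\big)$. If this is at least $1/2$, then
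\[
\ln T\ \ge\ \frac{s\,(2^{k-1}-2)}8\ =\ \Omega\big(\delta2^m/m\big),
\]
which proves the theorem. \qed

\end{document}
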